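# Convex Polynomial Matrix Inequalities with No Linear or Lower-Degree Convex Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every even degree $2d\ge4$, we construct a strictly feasible convex polynomial matrix inequality whose compact solution set is not a projection of any set defined by convex polynomial matrix inequalities of lower degree. In particular, a convex quartic semidefinite constraint need not have an exact linear semidefinite reformulation of any size. The examples can also be chosen to resist two further kinds of constraints: strictly feasible scalar convex inequalities with locally Lipschitz gradients, and definable convex sets of any prescribed dimension, such as the exponential and power cones.

**Key Words.** Convex semidefinite programming, Matrix convexity, Semidefinite representation, Sums of squares

## 1 Introduction

Linear semidefinite programming owes much of its reach to reformulation. Many norms, eigenvalue functions and convex quadratic constraints become linear matrix inequalities once auxiliary variables are added. A nonlinear convex model can then be passed to a solver for the linear case.

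Zhang, Ang and Sun [23] proposed to treat the nonlinearity directly. Their alternating direction method applies to

$$\min\ c_0(X)\quad\text{s.t. } X\succeq0,\ c_i(X)\le0,\ i=1,\ldots,m, \tag{1}$$

with scalar convex differentiable functions $c_i$. As they observe, their test problem of nuclear norm minimization also has a linear semidefinite form. This raises the question whether convex nonlinear semidefinite programming reaches beyond the linear theory when the data are as simple as polynomials. If it does, one would like to know whether (1), or some other restricted model, can serve as a standard form.

Let $\mathbb S^s$ denote the real symmetric matrices of order $s$. Vectors, matrices and tensors carry the entrywise Euclidean inner product and norm. A map $G$ into $\mathbb S^s$ is *convex* if $v^TGv$ is a convex function for every $v\in\mathbb R^s$. A *convex matrix polynomial* has polynomial entries and is convex on the whole space. Its degree is the largest degree of an entry. A *form* is a homogeneous polynomial.

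We study the constraint

$$G(y)\preceq0 \tag{2}$$

with $G$ convex. This is the convex case of the usual constraint of nonlinear semidefinite programming [21, 22]. A *lift* of a set $S$ is a finite system of constraints whose solution set is mapped onto $S$ by an affine map. Let $\mathcal P_e$ be the class of sets having a lift by convex polynomial matrix inequalities of degree at most $e$. The members of $\mathcal P_1$ are the semidefinite representable sets, or spectrahedral shadows. We prove that

$$\mathcal P_1=\mathcal P_2\subsetneq\mathcal P_4\subsetneq\mathcal P_6\subsetneq\mathcal P_8\subsetneq\cdots, \tag{3}$$

where the first equality was known [16]. Moreover, the separating sets have no lift by constraints of the form (1) if the $c_i$ have locally Lipschitz gradients and Slater's condition holds. Theorem 3.3 gives the full statement.

Nemirovski [15] asked whether all convex semialgebraic sets, and in particular the epigraphs of convex polynomials, belong to $\mathcal P_1$. Lasserre [13] and Helton and Nie [11] found sufficient conditions. For (2), Nie [16] obtained a linear lift when the Hessians of the polynomials $v^TGv$ are sums of squares. He also obtained one, under compactness assumptions, when these Hessians are positive definite.

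In the negative direction, Scheiderer [20] found the first convex semialgebraic sets outside $\mathcal P_1$. Later examples include sets of separable states [9] and copositive cones [4], and a recent preprint [17] gives hyperbolicity cones. Fawzi [8] and Averkov [1] showed that the block size of a linear lift cannot be bounded. Our results go beyond this work in two ways. First, our sets are defined by convex polynomial matrix inequalities, and to our knowledge no such example was known. Second, we exclude nonlinear lifts as well as linear ones.

The proof uses several existing ideas. From Scheiderer [20], and from the version of his argument in [9], it takes the use of translates of a form and of lowest-order terms at a generic point. The passage from a lift to a factorization follows [10]. Convex forms that are not sums of squares were discovered by Blekherman [2]. The new ingredients are a single convex matrix polynomial that contains all translates of a suitable form (Lemma 2.5), a rigidity property of convex matrix polynomials (Lemma 3.1), and the treatment of nonlinear constraints in Theorem 3.2.

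Section 2 describes the admissible lifts and constructs the examples. Section 3 proves the main theorem. Section 4 examines the quartic case, and Section 5 concludes.

## 2 The Construction

### 2.1. Review of Lifted Reformulations

Fix an o-minimal expansion of the real field. Call a set or map *tame* if it is definable in this structure, with parameters. Semialgebraic sets are always tame. The structure $\mathbb R_{\mathrm{an},\exp}$ also contains the exponential and power cones. We use the following standard facts [7].

- Sets defined from tame sets by first-order formulas are tame.
- A tame family of nonempty sets has a tame selection.
- A tame set that is dense in a ball contains a ball.
- For every finite $r$, a tame map on a ball is $C^r$ on some smaller ball.

Balls are open and nonempty throughout.

Call an inequality (2) in a lift *regular* if one of the following holds:

- $G$ is a convex matrix polynomial, of any degree.
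- $G$ is convex on an open convex domain, its derivative is locally Lipschitz, and $G(y)\prec0$ at some solution $y$ of the lift.

In the second case the constraint includes membership in the domain. Given integers $d\ge2$ and $N\ge1$, we allow any finite number of variables and of constraints of four types.

(I) Convex polynomial matrix inequalities of degree less than $2d$ and of any order. These include linear equations and linear matrix inequalities.

(II) Regular inequalities of order one. These need not be tame.

(III) Regular inequalities of order at most $N$ with $G$ tame.

(IV) Conditions $Ay+b\in K$, where $K\subseteq\mathbb R^N$ is tame and convex.

Write $\mathcal N_C(y)$ for the normal cone of a convex set $C$ at $y$. For a matrix $V$ and a differentiable convex function $F$, put

$$F_V(y)=\operatorname{tr}\big(V^TG(y)V\big),\qquad D_F(y,y')=F(y)-F(y')-\langle\nabla F(y'),y-y'\rangle .$$

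Then $F_V$ is convex and $D_F\ge0$. The next three lemmas are standard. The first begins with an instance of facial reduction [5].

**Lemma 2.1.** *Let $G$ be convex and differentiable on an open convex subset of $\mathbb R^k$, and let $C=\{y:G(y)\preceq0\}$.*

*(a) Suppose $G$ is a convex matrix polynomial and $C$ has nonempty interior. Then either $C=\mathbb R^k$, or $C$ is defined by a strictly feasible convex polynomial matrix inequality of no larger degree and order.*

*(b) If $G$ is negative definite somewhere and $\nu\in\mathcal N_C(y)$, then some square matrix $V$ satisfies $\nu=\nabla F_V(y)$ and $F_V(y)=0$.*

*Proof.* (a) Suppose $G$ is nowhere negative definite. Separate the convex set $\{Y:Y\succeq G(y)\text{ for some }y\}$ from the negative definite cone. This gives a nonzero $Z\succeq0$ with $\langle Z,G\rangle\ge0$ everywhere. Hence $G(y)Z=0$ on $C$. This polynomial identity holds on an open set, so it holds everywhere. Restrict the quadratic form $G(y)$ to $\ker Z$ and use induction on the order.

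(b) The point $y$ maximizes $\langle\nu,\cdot\rangle$ over $C$. The Lagrange multiplier theorem under Slater's condition [14, Section 8.3] gives a multiplier $VV^T$ with the stated properties. $\square$

**Lemma 2.2.** *Let $F$ be convex with locally Lipschitz gradient on an open convex set. For every compact subset there is $c>0$ such that $D_F(y,y')\ge c\|\nabla F(y)-\nabla F(y')\|^2$ for all $y,y'$ in that subset.*

*Proof.* Let $L$ be a Lipschitz constant of $\nabla F$ on a compact neighborhood of the subset, and put $e=\nabla F(y)-\nabla F(y')$. For a small fixed $t\in(0,1/L]$, the segment from $y$ to $y-te$ always lies in this neighborhood. Therefore

$$0\le D_F(y-te,y')\le D_F(y,y')-\tfrac t2\|e\|^2.\qquad\square$$

A vector $w$ is *flat* for a convex polynomial $F$ if $\partial_w^2F$ vanishes identically. The flat vectors form a subspace, namely the common kernel of the Hessians of $F$.

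**Lemma 2.3.** *Let $\Phi$ be a convex polynomial of degree at most $e$ with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $\mathcal L$ be its space of flat vectors. Then $\Phi$ is invariant under translation by $\mathcal L$, and there is $c>0$ with $\Phi(y)\ge c\,\operatorname{dist}(y,\mathcal L)^e$ for $\|y\|\le1$.*

*Proof.* If $w\in\mathcal L$, then $\partial_w\Phi$ is constant and hence zero. This proves invariance.

Suppose $\Phi(w)=0$. Then $\Phi$ vanishes on the segment $[0,w]$, and so on the line it spans. The convex function $t\mapsto\Phi(y+tw)$ is bounded above by $\frac12\Phi(2y)$, so it is constant. Thus $w\in\mathcal L$. It follows that $\Phi$ has a positive minimum on the unit sphere of $\mathcal L^\perp$.

For $w$ on that sphere, $p(t)=\Phi(tw)$ is nonnegative and nondecreasing for $t\ge0$. By equivalence of norms on polynomials of degree at most $e$, the coefficients of $s\mapsto p(ts)$ are at most $c_ep(t)$ in absolute value. Setting $s=1/t$ gives $p(1)\le(e+1)c_et^{-e}p(t)$ for $0<t\le1$. $\square$

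### 2.2. The Convex Matrix Polynomial of a Form

Let $q$ be a form of degree $2d$ on $\mathbb R^n$. We say that a set $S$ *carries* $q$ if there are a ball $B\subseteq\mathbb R^n$, points $\sigma(x)\in S$, and affine functions $\ell_a$ that are nonnegative on $S$, such that

$$\ell_a(\sigma(x))=q(x-a)\qquad\text{for all }x,a\in B. \tag{4}$$

For a form $p$ of degree $e$, let $\hat p$ be the symmetric tensor with $p(x)=\langle\hat p,x^{\otimes e}\rangle$. We need the condition

$$\langle\hat q,u\otimes u\otimes W\otimes W\rangle\ge0\qquad\text{for all }u\in\mathbb R^n,\ W\in(\mathbb R^n)^{\otimes(d-1)}. \tag{5}$$

It implies that $q$ is nonnegative and convex. For $d=2$ it is equivalent to convexity.

**Construction 2.4.** *Let $q\ne0$ satisfy (5). For $v=(v_0,\ldots,v_{d-1})$ with $v_i\in(\mathbb R^n)^{\otimes(d-1-i)}$, define the symmetric matrix $G_q(x)$ of order $s=1+n+\cdots+n^{d-1}$ by*

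$$v^TG_q(x)v=2d(2d-1)\sum_{i,j=0}^{d-1}\frac{\langle\hat q,\ x^{\otimes(i+j+2)}\otimes v_i\otimes v_j\rangle}{(i+j+1)(i+j+2)}. \tag{6}$$

*Choose $\tau>s+\max_{\|x\|\le1}\operatorname{tr}G_q(x)$. Let $S_q$ be the set of $(x,Y)\in\mathbb R^n\times\mathbb S^s$ such that*

$$\operatorname{Diag}\big(G_q(x)-Y,\ \|x\|^2-1,\ \operatorname{tr}Y-\tau\big)\preceq0. \tag{7}$$

**Lemma 2.5.** *Inequality (7) is a strictly feasible convex polynomial matrix inequality of degree $2d$. The set $S_q$ is compact and carries $q$.*

*Proof.* Since $\hat q$ is symmetric, differentiating (6) twice gives

$$\partial_u^2\big(v^TG_qv\big)(x)=2d(2d-1)\langle\hat q,u\otimes u\otimes W\otimes W\rangle,\qquad W=\sum_{i=0}^{d-1}x^{\otimes i}\otimes v_i. \tag{8}$$

Thus $G_q$ is convex by (5). The term $i=j=d-1$ of (6) is $v_{d-1}^2q(x)$, so the degree is $2d$. The point $(0,I)$ is strictly feasible. On $S_q$ the vector $x$ is bounded, the matrix $Y$ is bounded below, and $\operatorname{tr}Y\le\tau$. Hence $S_q$ is compact.

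For $a\in\mathbb R^n$ put $v_i(a)=\binom{d-1}{i}(-a)^{\otimes(d-1-i)}$. The tensor $W$ in (8) then has the same symmetrization as $(x-a)^{\otimes(d-1)}$. So (8) equals the second derivative of $x\mapsto q(x-a)$, and

$$v(a)^TG_q(x)v(a)=q(x-a)+b_a(x) \tag{9}$$

with $b_a$ affine. Put $\ell_a(x,Y)=v(a)^TYv(a)-b_a(x)$. Whenever $Y\succeq G_q(x)$, we have $\ell_a(x,Y)\ge q(x-a)\ge0$. Now (4) holds on the unit ball with $\sigma(x)=(x,G_q(x))$. $\square$

It remains to choose $q$. Call a form *$M$-variate* if it is a polynomial in at most $M$ linear forms. Let $\Sigma_M$ be the convex cone generated by the squares of forms of degree $d$ and the nonnegative $M$-variate forms of degree $2d$. The next lemma strengthens the existence theorem of [2]. Its proof uses the gap between two norms of a random tensor, as in the sum-of-squares lower bounds of [12].

**Lemma 2.6.** *Let $d\ge2$ and $M\ge1$. For every sufficiently large $n$, some form $q\notin\Sigma_M$ of degree $2d$ on $\mathbb R^n$ satisfies (5).*

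*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For a form $p=\sum_\alpha p_\alpha x^\alpha$ of degree $e$, keeping only the top-degree terms of its Hermite expansion gives

$$\mathbb E\,p(g)^2\ge\sum_\alpha\alpha!\,p_\alpha^2=e!\,\|\hat p\|^2. \tag{10}$$

Put $q_0(x)=\mathbb E\langle g,x\rangle^{2d}=(2d-1)!!\,\|x\|^{2d}$. For a unit vector $u$ and a symmetric tensor $W$ of order $d-1$,

$$\langle\hat q_0,u\otimes u\otimes W\otimes W\rangle=\mathbb E\big[\langle g,u\rangle^2\langle W,g^{\otimes(d-1)}\rangle^2\big]\ge\|W\|^2. \tag{11}$$

To see this, rotate $u$ to the first coordinate vector and note that multiplying $p$ by $x_1$ does not decrease the sum in (10).

Let $T(x)=\sum_I\varepsilon_I\prod_{i\in I}x_i$, where $I$ runs over the subsets of $\{1,\ldots,n\}$ of size $2d$ and the $\varepsilon_I$ are independent uniform signs. For a unit tensor $U$ of order $2d$ we have $\langle\hat T,U\rangle=\sum_I\varepsilon_IU_I$. Here $U_I$ is the average of the entries of $U$ indexed by the orderings of $I$. Since $\sum_IU_I^2\le1$, Hoeffding's inequality gives

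$$\Pr\big(|\langle\hat T,U\rangle|>t\big)\le2e^{-t^2/2}.$$

The unit sphere of a space of dimension at most $m$ has a $1/8$-net with at most $17^m$ points. The norm of a multilinear form in at most four arguments is at most twice its largest absolute value on such nets. Take $t=6\sqrt m$, and note that $2\cdot17^{4m}e^{-18m}<1/2$. Union bounds with $m=n^{d-1}$ and $m=n^d$ then give one choice of signs for which

$$|\langle\hat T,u\otimes u'\otimes W\otimes W'\rangle|\le\kappa:=12n^{(d-1)/2},\qquad |\langle\hat T,U\otimes U'\rangle|\le\kappa\sqrt n. \tag{12}$$

These bounds hold for all unit vectors $u,u'$, all unit tensors $W,W'$ of order $d-1$, and all unit tensors $U,U'$ of order $d$.

Put $q=\kappa q_0+T$. It suffices to check (5) for symmetric $W$, and there it follows from (11) and (12).

Define a linear functional on forms $h$ of degree $2d$ by

$$\Lambda(h)=\mathbb E\,h(g)-\frac{\langle\hat T,\hat h\rangle}{\kappa\sqrt n}.$$

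If $h=p^2$, then $\langle\hat T,\hat h\rangle=\langle\hat T,\hat p\otimes\hat p\rangle$. So $\Lambda(h)\ge0$ by (10) and (12).

Next let $h$ be nonnegative and $M$-variate, and regard it as a form on an $M$-dimensional Euclidean subspace. Powers of linear forms span the forms on that subspace, and $\mathbb E|h(g)|$ is a norm on them. Hence $h=\sum_i\gamma_i\langle w_i,\cdot\rangle^{2d}$ with unit vectors $w_i$ and $\sum_i|\gamma_i|\le c\,\mathbb E\,h(g)$, where $c$ depends only on $M$ and $d$. By (12), $|\langle\hat T,w_i^{\otimes2d}\rangle|\le\kappa$. Therefore $\Lambda(h)\ge(1-c/\sqrt n)\,\mathbb E\,h(g)$. So $\Lambda\ge0$ on $\Sigma_M$ for large $n$.

Finally, $\mathbb E\,T(g)=0$ and $\langle\hat T,\hat q_0\rangle=0$. Hence

$$\Lambda(q)=\kappa\,\mathbb E\,q_0(g)-\frac{1}{\kappa\sqrt n\,(2d)!}\binom n{2d}.$$

The first term is $O(n^{(3d-1)/2})$, while the subtracted term has order $n^{3d/2}$. Thus $\Lambda(q)<0$ for large $n$. $\square$

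## 3 Representability Analysis

We first show that a flat vector of a convex matrix polynomial can move only in directions of constant second derivative. The proof uses the convexity of $F_V$ for matrices $V$ off the given curve.

**Lemma 3.1.** *Let $G$ be a convex matrix polynomial. Let $V(t)$ and $w(t)$ be $C^1$ curves such that $w(t)$ is flat for $F_{V(t)}$ for every $t$. Then, for every $t$, the polynomial $\partial_{\dot w(t)}^2F_{V(t)}$ is constant.*

*Proof.* Put $\beta(w,w';V,V')=\operatorname{tr}\big(V^T(\partial_w\partial_{w'}G)V'\big)$. This is a polynomial in $y$, and it is symmetric and bilinear in each pair of arguments. Convexity gives $\beta(w,w;V,V)\ge0$ for all $w$, $V$ and $y$.

A zero of a positive semidefinite quadratic form lies in its kernel. Along the curves we therefore have, identically in $y$,

$$\beta(w,w;V,V')=0\ \text{ for all }V',\qquad \beta(w,w';V,V)=0\ \text{ for all }w'. \tag{13}$$

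Differentiate both identities in $t$, and then set $V'=\dot V$ and $w'=\dot w$. This gives

$$h:=\beta(\dot w,\dot w;V,V)=-2\beta(w,\dot w;V,\dot V)=\beta(w,w;\dot V,\dot V).$$

Fix $t$. Derivatives in $y$ commute, so (13) yields

$$\partial_wh=-2\,\partial_{\dot w}\beta(w,w;V,\dot V)=0.$$

The convex polynomial $F=F_{\dot V}$ has $\partial_w^2F=h$. It therefore satisfies

$$F(y+sw)=F(y)+s\,\partial_wF(y)+\tfrac12s^2h(y).$$

Given $y$, $y'$ and $\theta\in(0,1)$, write $y=\theta y'+(1-\theta)y''$. Then

$$F(y+sw)\le\theta F(y'+sw/\theta)+(1-\theta)F(y'').$$

Divide by $s^2$ and let $s\to\infty$ to get $h(y)\le h(y')/\theta$. Letting $\theta\to1$ and exchanging $y$ and $y'$ shows that $h$ is constant. $\square$

**Theorem 3.2.** *Let $S$ carry a nonzero form $q$ of degree $2d\ge4$. If $S$ has a lift by constraints of types (I)–(IV), then $q\in\Sigma_{N^2}$. If only types (I) and (II) occur, then $q$ is a sum of squares.*

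*Proof.* **Step 1: splitting $q$ among the constraints.** Let $C_j$ be the solution set of the $j$th constraint, let $C=\bigcap_jC_j$, and let $\pi$ be an affine map with $\pi(C)=S$. Restrict all constraints to the affine hull of $C$, which preserves their types. We may thus assume that $C$ has nonempty interior. By Lemma 2.1(a), after discarding vacuous constraints, we may also assume that each inequality is strictly feasible.

For $x\in B$ choose $\xi(x)\in C$ with $\pi(\xi(x))=\sigma(x)$. The affine function $\ell_a\circ\pi$ is nonnegative on $C$ and vanishes at $\xi(a)$. Its negative gradient therefore lies in $\mathcal N_C(\xi(a))$.

The sets $C_j$ have a common interior point, so this cone is the sum of the cones $\mathcal N_{C_j}(\xi(a))$ [18, Corollary 23.8.1]. Hence there are $\nu_j(a)\in\mathcal N_{C_j}(\xi(a))$ with

$$q(x-a)=\sum_jK_j(x,a),\qquad K_j(x,a)=\langle\nu_j(a),\xi(a)-\xi(x)\rangle\ge0. \tag{14}$$

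In particular, every $K_j(x,a)$ is at most a constant times $\|x-a\|^{2d}$.

**Step 2: removing type (II).** For a constraint $c_j\le0$ of this type, Lemma 2.1(b) gives

$$\nu_j(a)=\mu_j(a)\nabla c_j(\xi(a)),\qquad\mu_j(a)\ge0,\qquad\mu_j(a)c_j(\xi(a))=0.$$

Exhaust the common open domain of these functions by increasing compact sets $U_l$. For an integer $l\ge1$ and a set $J$ of indices of type (II), consider the points $a\in B$ such that

- $\xi(a)\in U_l$;
- $\mu_j(a)\ge1/l$ for $j\in J$;
- $\mu_j(a)=0$ for the other indices of type (II).

These countably many sets cover $B$. By Baire's theorem, one of them is dense in a ball $B'\subseteq B$. Let $E$ be its intersection with $B'$.

Take $j\in J$. Then $c_j\circ\xi=0$ on $E$, so $K_j(x,a)=\mu_j(a)D_{c_j}(\xi(x),\xi(a))$ on $E\times E$. By Lemma 2.2 and (14),

$$\|\nabla c_j(\xi(x))-\nabla c_j(\xi(a))\|\le c\,\|x-a\|^d\qquad(x,a\in E).$$

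The map $\nabla c_j\circ\xi$ extends from $E$ to $B'$ with the same bound. Since $d>1$, the extension has zero derivative and is constant.

The nonnegative function $K_j(x,a)/\mu_j(a)$ is therefore antisymmetric on $E\times E$, so it vanishes there. The other terms of type (II) vanish because their multipliers do. Thus (14) holds on $E\times E$ with all terms of type (II) deleted. From now on $j$ runs over the remaining constraints, all of which are tame.

**Step 3: making the choices smooth.** There are polynomial maps $\varphi$ and $\psi$ into a Euclidean space with

$$q(x-a)-\langle\nu,y'-y\rangle=\langle\varphi(x,y),\psi(a,y',\nu)\rangle.$$

Let $H$ be the span of the vectors $\varphi(x,\xi(x))$, $x\in E$. Consider the tuples $(x,y,(\nu_j))$ that satisfy

$$y\in C_j\ \text{ and }\ \nu_j\in\mathcal N_{C_j}(y)\ \text{ for all }j,\qquad\varphi(x,y)\in H,\qquad\psi\Big(x,y,\sum_j\nu_j\Big)\perp H.$$

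They form a tame set. Its projection to the $x$-space contains $E$, and hence contains a ball. A tame selection gives new tame maps $\xi$ and $\nu_j$ for which (14) holds on that ball.

For each inequality $G\preceq0$ of type (I) or (III), select a tame multiplier $V(a)$ as in Lemma 2.1(b), and put $R(x)=(-G(\xi(x)))^{1/2}$. The corresponding term of (14) splits into two nonnegative terms:

$$K_j(x,a)=D_{F_{V(a)}}(\xi(x),\xi(a))+\|R(x)V(a)\|^2. \tag{15}$$

Shrink the ball so that all the maps $\xi,\nu_j,V,R$ are $C^{2d+1}$. Shrink it again so that $V$ has a derivative of constant rank for each constraint of type (III), and likewise $A\xi$ for each constraint of type (IV).

We have now written $q(x-a)$ as a finite sum of nonnegative $C^{2d+1}$ functions $\Delta(x,a)$. Each is $O(\|x-a\|^{2d})$. Taylor's theorem gives, locally uniformly,

$$\Delta(x,a)=\Delta_a(x-a)+O(\|x-a\|^{2d+1}), \tag{16}$$

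where $\Delta_a$ is a nonnegative form of degree $2d$ that depends continuously on $a$. We call it the *leading form*. Fix a point $a$ of the ball. Then $q$ is the sum of the leading forms, and it remains to identify them.

For the last term of (15), every entry of $x\mapsto R(x)V(a)$ is $O(\|x-a\|^d)$. The leading form is thus the sum of the squares of the Taylor forms of degree $d$ of these entries.

**Step 4: type (I).** We show that the first term of (15) also has a sum of squares as its leading form. Fix $u\in\mathbb R^n$. For $t$ near zero put

$$y(t)=\xi(a+tu),\qquad F_t=F_{V(a+tu)},\qquad\Phi_t(z)=D_{F_t}(y(t)+z,\,y(t)).$$

Let $\mathcal L_t$ be the space of flat vectors of $F_t$. By (14) and (15),

$$\Phi_t\big(y(t+s)-y(t)\big)=O(s^{2d}). \tag{17}$$

The degree of $\Phi_t$ is at most $2d-1$. By Lemma 2.3, the distance from $y(t+s)-y(t)$ to $\mathcal L_t$ is $o(s)$. Hence $y'(t)\in\mathcal L_t$ for every $t$.

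Let $2\le i\le d$, and suppose that $y'(t),\ldots,y^{(i-1)}(t)\in\mathcal L_t$ for every $t$. Since $\Phi_t$ is invariant under $\mathcal L_t$,

$$\Phi_t\big(y(t+s)-y(t)\big)=\frac{s^{2i}}{2(i!)^2}\big\langle y^{(i)}(t),\nabla^2F_t(y(t))\,y^{(i)}(t)\big\rangle+o(s^{2i}). \tag{18}$$

If $i<d$, comparison with (17) shows that $\partial^2_{y^{(i)}(t)}F_t$ vanishes at $y(t)$. By Lemma 3.1 with $w=y^{(i-1)}$, this polynomial is constant. So $y^{(i)}(t)\in\mathcal L_t$, and the induction continues.

Thus (18) holds with $i=d$. At $t=0$ it identifies the leading form as

$$\frac1{2(d!)^2}\Big\|\nabla^2F_{V(a)}(\xi(a))^{1/2}\ \xi^{(d)}(a)[u,\ldots,u]\Big\|^2,$$

which is a sum of squares of forms in $u$. This proves the second assertion of the theorem.

**Step 5: types (III) and (IV).** We use the following observation. Let $f$ be $C^{2d}$ with $f(a+u)=p(u)+o(\|u\|^{2d})$, where $p$ is a form of degree $2d$. Let $\zeta$ be a $C^1$ map into $\mathbb R^M$ whose derivative has constant rank. If $f$ is constant on every $C^1$ curve on which $\zeta$ is constant, then $p$ is $M$-variate.

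Indeed, the constant rank theorem gives $\nabla f(x)\perp\ker\zeta'(x)$. These kernels vary continuously, and $t^{1-2d}\nabla f(a+tu)\to\nabla p(u)$ as $t\to0$. So $\nabla p$ is everywhere orthogonal to $\ker\zeta'(a)$, which has codimension at most $M$.

For a constraint of type (IV), $\nu_j(a)$ is orthogonal to $\ker A$. Hence $K_j(x,a)$ depends on $x$ only through $\zeta(x)=A\xi(x)$. Its leading form is $N$-variate.

For a constraint of type (III), let $\Delta$ be the first term of (15). Take $f(x)=\Delta(a,x)$ and $\zeta=V$. By (16), $f(a+u)=\Delta_a(u)+o(\|u\|^{2d})$.

Along a $C^1$ curve $x(t)$ on which $V$ is constant, $F=F_{V(x(t))}$ is one fixed convex function. By Lemma 2.2, (14) and (15), we have locally

$$\|\nabla F(\xi(x(t)))-\nabla F(\xi(x(t')))\|\le c\,|t-t'|^d.$$

So this gradient is constant along the curve. Tangent planes of a convex function with equal slopes coincide. Hence $f(x(t))=D_F(\xi(a),\xi(x(t)))$ is constant, and $\Delta_a$ is $N^2$-variate.

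Every leading form therefore belongs to $\Sigma_{N^2}$, and so does their sum $q$. $\square$

We can now state the main result.

**Theorem 3.3.** *For all integers $d\ge2$ and $N\ge1$ there is a strictly feasible convex polynomial matrix inequality of degree $2d$ whose solution set is compact and has no lift by constraints of types (I)–(IV). In particular, $\mathcal P_{2d-2}\subsetneq\mathcal P_{2d}$.*

*Proof.* Take $q$ from Lemma 2.6 with $M=N^2$. By Lemma 2.5, inequality (7) is of the required kind and $S_q$ carries $q$. By Theorem 3.2, a lift would force $q\in\Sigma_{N^2}$, which is false. $\square$

**Remark.** The strict feasibility required of nonpolynomial constraints of type (II) cannot be dropped. Let $P(y)$ be the matrix in (7), and let $\Pi$ be the metric projection onto the positive semidefinite cone. The function $Y\mapsto\|\Pi(Y)\|^2$ is convex and increasing in the semidefinite order. So $c(y)=\|\Pi(P(y))\|^2$ is convex, and $S_q=\{y:c(y)\le0\}$. The gradient $2P'(y)^*\Pi(P(y))$ is locally Lipschitz and requires just one projection. Thus $S_q$ is accessible to projection-based first-order methods, but this scalar description has no Slater point.

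## 4 Application to the quartic case

For $d=2$, after reordering rows and columns, the matrix (6) is

$$G_q(x)=\frac12\begin{pmatrix}2q(x)&\nabla q(x)^T\\ \nabla q(x)&\nabla^2q(x)\end{pmatrix},\qquad v(a)=\begin{pmatrix}1\\-a\end{pmatrix}. \tag{19}$$

It is convex whenever the quartic form $q$ is convex.

**Example.** Saunderson [19] gave an explicit convex quartic form $q$ in 272 variables that is not a sum of squares. For this form, (19) is an explicit convex matrix polynomial of order 273. By the proof of Lemma 2.5, its epigraph $\{(x,Y):G_q(x)\preceq Y\}$ carries $q$. By Theorem 3.2, the epigraph is not semidefinite representable. Nor does it have a lift of the form (1) with locally Lipschitz gradients and a Slater point.

The next theorem shows that every quartic example rests on a convex polynomial that is not a sum of squares.

**Theorem 4.1.** *For each $n$ the following are equivalent.*

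*(i) Every convex matrix polynomial of degree at most four on $\mathbb R^n$ has a semidefinite representable epigraph.*

*(ii) Every nonnegative convex polynomial of degree at most four on $\mathbb R^n$ is a sum of squares.*

*Proof.* Assume (ii). We use the moment relaxation of [13, 16]. Consider linear functionals $\Lambda$ on the polynomials in $z\in\mathbb R^n$ of degree at most four that are nonnegative on squares. The pairs $(x,Y)$ for which some such $\Lambda$ satisfies

$$\Lambda(1)=1,\qquad\Lambda(z)=x,\qquad\Lambda(G)\preceq Y$$

form a semidefinite representable set. Point evaluations show that it contains the epigraph of $G$. Conversely, for $F=v^TGv$ the polynomial $D_F(\cdot,x)$ is a sum of squares by (ii). Hence $\Lambda(F)\ge F(x)$ for all $v$, and $G(x)\preceq Y$. This proves (i).

Now assume (i), and let $p$ be nonnegative and convex of degree at most four. The form $q(w,t)=t^4p(w/t)$ on $\mathbb R^{n+1}$ is nonnegative and is convex in $w$. Put $G(x)=G_q(x,0)$, using (19). The identities (8) and (9) do not require (5). By (8), $G$ is convex. By (9), for every $a$ and $t$ there is an affine function $\ell$, nonnegative on the epigraph of $G$, with

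$$\ell(x,G(x))=q(x-a,t).$$

The rest follows the argument of [9, 20]. Restricting to the affine hull and using Lemma 2.1(a), write the epigraph as $\pi(\{y:A(y)\succeq0\})$ with a strictly feasible affine matrix map $A$. Choose a semialgebraic preimage $\xi(x)$ of $(x,G(x))$ in this set, and put $R(x)=A(\xi(x))^{1/2}$.

By semidefinite duality, $\ell\circ\pi=c+\langle Z,A(\cdot)\rangle$ with $c\ge0$ and $Z\succeq0$. So every function $q(\cdot-a,t)$ is a sum of squares of elements of one finite-dimensional space, spanned by $1$ and the entries of $R$.

Semialgebraic functions are analytic on a dense open set [3]. Fix $a$ near which $R$ is analytic. Choose a basis $h_1,\ldots,h_m$ of the germs of our space at $a$, adapted to the order of vanishing. The lowest Taylor forms $g_i$ of the $h_i$, of degrees $e_i$, are then linearly independent.

As $t\to0$, the vector $h^t(u)=(t^{-e_i}h_i(a+tu))_i$ converges to $g(u)=(g_i(u))_i$ uniformly on the unit ball. For small $t>0$ there are matrices $Z_t\succeq0$ with

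$$p(u)=t^{-4}q(tu,t)=h^t(u)^TZ_t\,h^t(u).$$

Integrate over the unit ball. The Gram matrices of the $h^t$ tend to a positive definite limit, so the $Z_t$ are bounded. A cluster point $Z\succeq0$ gives $p=g^TZg$, which proves (ii). $\square$

Nonnegative quadratics are sums of squares, so the first half of this proof also gives the equality $\mathcal P_1=\mathcal P_2$ in (3). No convex matrix polynomial has degree three. Hence four is the lowest degree at which a linear lift can fail to exist.

Finally, the hierarchy (3) does not exhaust the convex semialgebraic sets. The set below is known to lie outside $\mathcal P_1$ [20].

**Theorem 4.2.** *Let $\sigma(x)$ be the vector of nonconstant monomials of degree at most four in $x\in\mathbb R^4$. The compact convex semialgebraic set $S=\operatorname{conv}\{\sigma(x):\|x\|\le1\}$ belongs to no class $\mathcal P_e$.*

*Proof.* The set $S$ carries every nonnegative quartic form on $\mathbb R^4$. We use

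$$q=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4,$$

which is nonnegative and not a sum of squares [6].

Suppose $S\in\mathcal P_e$. Steps 1–3 of the proof of Theorem 3.2 do not use the degree bound in (I). So $q$ is a sum of squares plus the leading forms of finitely many functions $\Phi(\xi(x)-\xi(a))$. Each $\Phi=\Phi_2+\Phi_3+\cdots$ is a nonnegative convex polynomial, written as a sum of its homogeneous parts.

Expand $\xi(a+tu)-\xi(a)=tw(u)+t^2z(u)+o(t^2)$, with $w$ linear and $z$ quadratic. The value of $\Phi$ at this point is $O(t^4)$, so $w=w(u)$ lies in the kernel of $\Phi_2$. The nonnegative polynomial $\partial_w^2\Phi$ then vanishes at the origin. Its linear part $\partial_w^2\Phi_3$ must therefore vanish identically. It follows that the leading form is

$$\Phi_2(z(u))+\Phi_4(w(u)).$$

The first term is a sum of squares. The second equals $\lim_{t\to0}t^{-4}\Phi(tw(u))$, so it is nonnegative and convex.

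Thus $q$ is a sum of squares plus a nonnegative convex form $h$. The zero set of $h$ is a subspace that contains every zero of $q$. The first three coordinate vectors and $(1,1,1,1)$ are zeros of $q$, and they span $\mathbb R^4$. Hence $h=0$ and $q$ is a sum of squares, a contradiction. $\square$

## 5 Conclusions

Convex semidefinite programs with polynomial matrix constraints describe strictly more sets than linear ones, even under compactness and Slater's condition. The gap opens at degree four, and each further even degree adds new sets. Bounding the order of the nonlinear polynomial blocks also loses sets. Neither strictly feasible scalar constraints with locally Lipschitz gradients nor a finite list of tame cones makes up the difference. Methods that work directly with nonlinear matrix constraints therefore cover problems that these formats cannot express exactly.

The results concern exact lifts and give no lower bound on the size of approximate ones. The examples need matrices of large order, so they do not address the representability of a single scalar convex polynomial inequality.
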